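\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ei}{\eta_{\mathrm{inn}}}
\newcommand{\eo}{\eta_{\mathrm{out}}}

\title{A Short Convergence Proof for Coreset-Based\\ Meta-Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
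We give a short proof of the ergodic convergence theorem of Zhan, Toso and Anderson for derivative-free meta-reinforcement learning on a coreset of tasks. The inner adaptation step is bounded deterministically, and progress is measured with the mean value theorem. A single Hoeffding inequality then suffices. We need no matrix Bernstein inequality, no guarantee for greedy submodular maximization, and no union bound over tasks or iterations. The bound has explicit constants and implies the original one with no additional samples. The original statement must be read with some care. We retain the $\cO(\epsilon^2)$ term that its proof discards, take its set function to be nonnegative at every parameter and for almost every task pool, and require a sampled pool to have at least two tasks. Counterexamples show that the statement is false if any of these provisions is simply dropped.
\end{abstract}

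\section{Introduction}

Model-agnostic meta-reinforcement learning (MAML-RL) looks for a policy from which one gradient step performs well on a randomly drawn task \citep{finn2017}. Querying every training task at every iteration is expensive. \citet{zhan2025} therefore select a small weighted set of tasks, called a coreset, at the initial parameter, and train on it with zeroth-order gradient estimates. Their main result, Theorem~1, bounds the average squared meta-gradient over $N$ iterations by $\cO(1/N)$ plus the square of a task selection bias.

Their proof smooths both the task rewards and the meta-reward, splits the estimation error into three parts, and applies the matrix Bernstein inequality to the inner and outer estimates. It then uses the $1-e^{-1}$ guarantee of \citet{nemhauser1978}, concentrates the estimates again to compare tasks, and finishes with a smoothness bound for the meta-reward. Most of these steps can be removed.

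\medskip
\noindent\textbf{Contributions:}

\smallskip
\noindent$\bullet$ \textbf{A short proof:} We prove the rate (Theorem~\ref{thm:main}) from two brief lemmas and a telescoping sum. With the prescribed inner step-size, every realization of the inner estimate moves the parameter by only $\cO(\epsilon)$, so its accuracy is irrelevant. The argument also uses no property of the greedy rule. The sample complexity reduction follows (Corollary~\ref{cor:samples}).

\smallskip
\noindent$\bullet$ \textbf{Scope of the statement:} We make explicit the reading of the hypotheses under which we prove the theorem. If the assumption on the set function is imposed only at the initial parameter, the theorem is false, even when the greedy rule finds an optimal coreset (Section~\ref{sec:examples}). For that case our bound still holds, with the bias of the weights that the algorithm actually uses.

\medskip
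\noindent\textbf{Related Work:} The algorithm and the target bound are from \citet{zhan2025}, and we know of no other proof of that bound. Nearest-neighbor weights and the uniform gradient distances used below come from \citet{mirzasoleiman2020}, who already recommend refreshing the coreset for deep networks. \citet{inane2026} assess a subset by its gradient error along the entire training trajectory.

Our tools are standard. The smoothing identity is that of \citet{flaxman2005}. The closeness of the MAML gradient to the average task gradient for small inner steps is familiar from first-order MAML \citep{nichol2018,fallah2020}. The telescoping argument is a variant of the usual analysis of biased gradient methods \citep{ajalloeian2020}, and averaging exponential moments by Jensen's inequality is a device from stochastic approximation \citep{nemirovski2009}. \citet{fallah2020} and \citet{beikmohammadi2026} obtain smoothness of the meta-objective from Lipschitz Hessians. The hypotheses here do not include Lipschitz Hessians, and our proof does without that smoothness.

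\section{Preliminaries}

This section recalls the problem and the algorithm, mostly in the notation of \citet{zhan2025}.

\subsection{Model-Agnostic Meta-Reinforcement Learning}

Each task $T_j$ has a twice differentiable reward $J_j$ on $\Theta=\R^{d_1\times d_2}$. We identify $\Theta$ with Euclidean $\R^d$, where $d=d_1d_2$. For a task distribution $\cP$ and an inner step-size $\ei>0$, the meta-reward is
\[
J(\theta):=\E_{j\sim\cP}\,J_j\bigl(\theta+\ei\nabla J_j(\theta)\bigr).
\]
Let $\theta^\star$ maximize $J$, and let $\Delta_0:=J(\theta^\star)-J(\theta_0)$ be the gap at the initial parameter. The learner can query the rewards of a pool $\cM$ of $M$ tasks. We treat two settings together. In the \emph{fixed-pool setting}, $\cP$ is uniform on $\cM$. In the \emph{sampled-pool setting}, $\cM$ consists of $M\ge2$ independent draws from $\cP$.

\subsection{Task Selection}

The two-point estimate of a task gradient and the associated meta-gradient estimate are
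\begin{equation}\label{eq:zo}
\widehat\nabla J_i(x):=\frac1{n_s}\sum_{l=1}^{n_s}\frac{d}{2r^2}\bigl(J_i(x+u_l)-J_i(x-u_l)\bigr)u_l,
\qquad
g_i(\theta):=\widehat\nabla J_i\bigl(\theta+\ei\widehat\nabla J_i(\theta)\bigr).
\end{equation}
The directions $u_l$ are independent and uniform on the sphere of radius $r$. They are drawn afresh for the inner estimate and for the outer estimate at each iteration. Different tasks may use the same directions or independent ones.

For a constant $C>0$ and a nonempty set $\cS\subseteq\cM$, the facility location function is
\begin{equation}\label{eq:F}
\cF_\theta(\cS):=C-\sum_{j\in\cM}\min_{i\in\cS}\|g_j(\theta)-g_i(\theta)\|.
\end{equation}
We call the sum in \eqref{eq:F} the \emph{cost} of $\cS$. Let $\cS^\star$ maximize $\cF_{\theta_0}$ among sets of at most $L$ tasks. Algorithm~\ref{alg} approximates $\cS^\star$ greedily and then trains on the selected tasks.

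\begin{algorithm}[ht]
\caption{Coreset MAML-RL \citep{zhan2025}}\label{alg}
\begin{algorithmic}[1]
\State Compute $g_j(\theta_0)$ for all $j\in\cM$, and set $\cS=\emptyset$.
\State Repeat $L$ times: add to $\cS$ a task $i\notin\cS$ that maximizes $\cF_{\theta_0}(\cS\cup\{i\})$.
\State Choose $\Gamma(j)\in\operatorname{argmin}_{i\in\cS}\|g_j(\theta_0)-g_i(\theta_0)\|$ for $j\in\cM$, and set $w_i=|\Gamma^{-1}(i)|/M$.
\State For $n=0,\dots,N-1$, set $h_n=\sum_{i\in\cS}w_i\,g_i(\theta_n)$ and $\theta_{n+1}=\theta_n+\eo h_n$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}\label{sec:theory}

We state the three hypotheses, then the convergence rate and its consequence for sample complexity.

\subsection{Ergodic Convergence Rate}

\begin{assumption}[Smoothness]\label{as:smooth}
For every task and all $\theta,\theta'\in\Theta$,
\[
|J_j(\theta)-J_j(\theta')|\le\beta J_j(\theta)\|\theta-\theta'\|,\qquad
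\|\nabla J_j(\theta)-\nabla J_j(\theta')\|\le\psi\|\theta-\theta'\|.
\]
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bound}
For every task and all $\theta\in\Theta$, $\|\nabla J_j(\theta)\|\le\phi$.
\end{assumption}

The rewards in the pool are thus Lipschitz with constant $G:=\min\{\phi,\beta J_{\max}\}$, where $J_{\max}:=\sup_{j\in\cM,\,\theta\in\Theta}J_j(\theta)$.

\begin{assumption}[Small constant]\label{as:C}
With a constant $C=\cO(\epsilon)$, the set function $\cF_\theta$ is nonnegative for every $\theta\in\Theta$. In the sampled-pool setting this holds for almost every pool.
\end{assumption}

Assumption~3 of \citet{zhan2025} says only that $C=\cO(\epsilon)$. The value of $C$ affects neither the algorithm nor $\cS^\star$, so that condition has content only together with the nonnegativity required by their Definition~1. We impose it at every $\theta$ because they define the set function at a generic parameter and use the greedy guarantee throughout $\Theta$. Our proof needs only $\E\,\cF_\theta(\{i\})\ge0$, with the expectation taken over the directions.

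\begin{definition}[Selection biases]
Let $\xi_{i,j}:=\sup_\theta\|\nabla J_i(\theta)-\nabla J_j(\theta)\|$ and $\bar J:=\E_{j\sim\cP}J_j$. Define
\[
B^\star:=\frac1M\sum_{j\in\cM}\min_{i\in\cS^\star}\xi_{i,j},
\qquad
B:=\sup_\theta\Bigl\|\nabla\bar J(\theta)-\sum_{i\in\cS}w_i\nabla J_i(\theta)\Bigr\|.
\]
\end{definition}

With the term $\epsilon^2$ that their proof explicitly neglects put back, the bound of \citet{zhan2025} reads
\begin{equation}\label{eq:target}
\frac1N\sum_{n=0}^{N-1}\|\nabla J(\theta_n)\|^2\le\cO\Bigl(\frac{\Delta_0}{\eo N}+(B^\star)^2+\epsilon^2\Bigr).
\end{equation}

\begin{theorem}[Stationary solution]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:bound} hold, let $\epsilon,\delta\in(0,1)$, and choose
\begin{equation}\label{eq:params}
n_s\ge\frac{16d^2G^2}{\epsilon^2}\log\frac3\delta,\qquad r=\cO(\epsilon),\qquad \ei=\cO(\epsilon/d),\qquad 0<\eo\le\frac1{2\psi}.
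\end{equation}
Put $\kappa:=\psi r+(d+2)\psi\phi\,\ei=\cO(\epsilon)$. The following hold for Algorithm~\ref{alg}, and equally for any other rule that chooses $\cS$ and $\Gamma:\cM\to\cS$ before training.
\begin{enumerate}
\item[(a)] For every $N\ge1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1N\sum_{n=0}^{N-1}\|\nabla J(\theta_n)\|^2\le\frac{8\Delta_0}{\eo N}+10\,(B+\kappa+\epsilon)^2.
\end{equation}
\item[(b)] Under Assumption~\ref{as:C}, $B\le C+2\kappa=\cO(\epsilon)$ almost surely. Hence \eqref{eq:target} holds with probability at least $1-\delta$, even with the term $(B^\star)^2$ deleted.
\end{enumerate}
\end{theorem}

\noindent\textbf{Comparison of parameters:} The original theorem takes at least $C_{\mathrm{approx},1}\sigma^2\epsilon^{-2}\log((d_1+d_2)/\delta)$ samples, where $\sigma\ge d\beta J_{\max}\ge dG$ and $C_{\mathrm{approx},1}$ is a large universal constant. Since $\log(3/\delta)\le2\log(2/\delta)$, this meets \eqref{eq:params} once $C_{\mathrm{approx},1}\ge32$. Its choices of $r$ and $\ei$ also meet \eqref{eq:params}, and its condition $\eo=\cO(1)$ is specified in its proof as $\eo\le1/(3\psi)$. Its condition $L=\cO(1)$ is not needed.

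\medskip
\noindent\textbf{Task selection bias:} Part (a) also applies to pools that violate Assumption~\ref{as:C}. In the fixed-pool setting, the triangle inequality gives
\begin{equation}\label{eq:assign}
B=\sup_\theta\Bigl\|\frac1M\sum_{j\in\cM}\bigl(\nabla J_j(\theta)-\nabla J_{\Gamma(j)}(\theta)\bigr)\Bigr\|\le\frac1M\sum_{j\in\cM}\xi_{\Gamma(j),j}.
\end{equation}
If the distances $\xi_{i,j}$ are known and $(\cS,\Gamma)$ is chosen to minimize the right side subject to $|\cS|\le L$, then $B\le B^\star$. For this selection rule, \eqref{eq:target} holds without Assumption~\ref{as:C}.

\begin{corollary}[Sample complexity]\label{cor:samples}
In the setting of Theorem~\ref{thm:main}(b), let $\eo=1/(2\psi)$, $N=\lceil1/\epsilon\rceil$, $M\ge1/\epsilon$ and $L=\cO(1)$. With probability at least $1-\delta$, Algorithm~\ref{alg} attains an average squared meta-gradient of $\cO(\epsilon)$. It makes an $\cO(\epsilon)$ fraction of the reward queries made by $N$ iterations on the whole pool.
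\end{corollary}

\noindent\textbf{Discussion:} Assumption~\ref{as:C} is strong. It forces all task gradients in the pool to agree up to $\cO(\epsilon)$, after which any coreset will do. This is why the greedy guarantee can be omitted. It also means that the saving in Corollary~\ref{cor:samples} comes from the similarity of the tasks and does not depend on how they are selected.

\medskip
\noindent\textbf{Proof idea:} Each summand in \eqref{eq:zo} has norm at most $dG$, so the inner step has length $\cO(\epsilon)$. Up to $\cO(\epsilon)$ and centered noise, $h_n$ is therefore a weighted average of ordinary task gradients. Likewise, $\nabla J$ is within $\cO(\epsilon)$ of the Lipschitz field $\nabla\bar J$. So $h_n$ approximates $\nabla J$ along the whole segment from $\theta_n$ to $\theta_{n+1}$, and the mean value theorem gives the progress of that step. Only the time average of the squared noise enters the final sum, and one exponential moment controls it. The complete proof is in Appendices~\ref{app:error} and~\ref{app:proof}.

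\section{Counterexamples}\label{sec:examples}

The following examples justify our reading of the statement and are not used in the proof. All have $d=1$ and $\theta_0=0$. The estimate $\widehat\nabla J_i(x)$ is then the deterministic central difference $(J_i(x+r)-J_i(x-r))/(2r)$. Throughout, $\epsilon$ is small and the parameters satisfy \eqref{eq:params} with $\psi\ge1$.

\medskip
\noindent\textbf{Nonnegativity at $\theta_0$ is not enough:} Fix smooth compactly supported functions $f$ and $q$ with
\[
f(\theta)=\theta\text{ on }[-1,3],\qquad q=0\text{ on }[-1,1],\qquad 0\le q'\le1\text{ on }[1,2],\qquad q'=1\text{ on }[2,3].
\]
Let $C=\epsilon$, $t=\epsilon/36$ and $L=2$. Take a fixed pool with four copies of task $a$, two of task $b$ and one of task $c$, where
\[
J_a=K+f-6q,\qquad J_b=K+(1+3t)f+8q,\qquad J_c=K+(1+t)f+8q.
\]
Choose $K$ so that these rewards are at least $1$ for all $t\in[0,1]$. Assumptions~\ref{as:smooth} and~\ref{as:bound} then hold, and $\Delta_0$ is bounded, with constants independent of $\epsilon$.

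At $\theta_0$ we have $(g_a,g_b,g_c)=(1,\,1+3t,\,1+t)$. In any pool of seven such tasks, every nonempty set has cost at most $18t$, so $\cF_{\theta_0}\ge C/2$. In our pool, the costs of $\{a\},\{b\},\{c\}$ are $7t,14t,8t$, and those of $\{a,b\},\{a,c\},\{b,c\}$ are $t,4t,4t$. Up to the choice of copies, the greedy rule therefore returns $\cS=\cS^\star=\{a,b\}$. In particular $B^\star\le\xi_{b,c}/7=\cO(\epsilon)$.

However, $c$ is assigned to $a$, so the weights are $5/7$ and $2/7$. On $[0,3]$,
\[
\bar J'=1+t,\qquad \tfrac57J_a'+\tfrac27J_b'=1+\tfrac67t-2q'.
\]
By \eqref{eq:mean} and \eqref{eq:meta} below, $J'$ and the update direction are within $\kappa$ of these two functions, respectively. Once $t+\kappa\le1/2$, the update direction is positive on $[0,1]$, negative on $[2,3]$, and at most $2$ in absolute value on $[0,3]$. Since $\eo\le1/2$, the iterates never leave $[0,3]$, where $J'\ge1/2$. The left side of \eqref{eq:target} is thus at least $1/4$ for every $N$, while its right side tends to $\cO(\epsilon^2)$.

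Seven independent draws from the uniform distribution on this pool reproduce it with probability $105\cdot4^4\cdot2^2/7^7>1/8$. The failure therefore also occurs in the sampled-pool setting. In the original proof, the step that breaks treats an assignment that is nearest at $\theta_0$ as nearest at every $\theta$.

\medskip
\noindent\textbf{The term $\epsilon^2$ is needed:} Take the single task $J_1(\theta)=2+(r/\pi)^2\sin(\pi\theta/r)$, with $r$ proportional to $\epsilon$. All three assumptions hold with $\beta=\psi=\phi=1$, and $B^\star=0$. Every central difference vanishes, so $\theta_n=0$ for all $n$. Yet $J'(0)=(r/\pi)\cos\ei$ is of order $\epsilon$.

\medskip
\noindent\textbf{A sampled pool can miss tasks:} Let $\cP$ give probability $1/(2M)$ to the reward $2+\sin\theta$ and the rest to the constant reward $2$. With probability at least $1/2$, the pool contains only constant rewards. Then $\cF_\theta=C$ for every $\theta$, $B^\star=0$, and the iterates stay at $0$. Yet $J'(0)=\cos(\ei)/(2M)$, which contradicts \eqref{eq:target} for fixed $M$, small $\epsilon$ and large $N$. So nonnegativity for the realized pool alone is not enough; Remark~\ref{rem:pool} gives a bound for that case. When $M=1$, nonnegativity holds for every pool, which is why we require $M\ge2$.

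\section{Conclusions and Future Work}

The ergodic rate of coreset-based MAML-RL follows from a deterministic bound on the inner step, one concentration inequality and the mean value theorem. Gradients at the initial parameter alone cannot guarantee that the weights remain accurate during training. A natural next question is how rarely a coreset can be refreshed while keeping a bias of order $B^\star$ on heterogeneous pools. We have not addressed the separate results of \citet{zhan2025} on the linear quadratic regulator, which also require a stability analysis.

\section{Appendix}

\noindent\textbf{Roadmap:} Appendix~\ref{app:background} records two classical facts. Appendix~\ref{app:error} bounds the error of the update direction. Appendices~\ref{app:proof} and~\ref{app:cor} deduce the theorem and the corollary.

\subsection{Notation and Background Results}\label{app:background}

\noindent\textbf{Notation:} Norms of parameters and gradients are Euclidean, that is, Frobenius. If the assumptions are stated in the spectral norm, they hold in the Euclidean norm after multiplying $\phi$, $\psi$ and $C$ by $\sqrt{\min(d_1,d_2)}$. The bound $G\le\beta J_{\max}$ is unaffected, so the original number of samples still suffices.

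\medskip
\noindent\textbf{Smoothing identity} \citep{flaxman2005}\textbf{:} Let $u$ be uniform on the sphere of radius $r$ and $v$ uniform in the ball of radius $r$. For continuously differentiable $f$, the symmetry of $u$ and the divergence theorem give
\begin{equation}\label{eq:stokes}
\E\Bigl[\frac d{2r^2}\bigl(f(x+u)-f(x-u)\bigr)u\Bigr]=\frac d{r^2}\,\E[f(x+u)u]=\E\,\nabla f(x+v).
\end{equation}

\noindent\textbf{Vector Hoeffding inequality} \citep[Theorem~3.5]{pinelis1994}\textbf{:} If $X_1,\dots,X_k$ are independent centered random vectors in a Euclidean space and $\|X_l\|\le R$, then for all $t\ge0$,
\begin{equation}\label{eq:hoeffding}
\mathbb P\Bigl(\Bigl\|\frac1k\sum_{l=1}^kX_l\Bigr\|\ge t\Bigr)\le2\exp\Bigl(-\frac{kt^2}{2R^2}\Bigr).
\end{equation}

\subsection{Gradient Estimation Error}\label{app:error}

Fix the pool. Let $m_i(\theta)$ be the mean of $g_i(\theta)$ over the outer directions, with the inner directions held fixed. Define the noise and the total error at iteration $n$ by
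\[
\zeta_n:=\sum_{i\in\cS}w_i\bigl(g_i(\theta_n)-m_i(\theta_n)\bigr),\qquad e_n:=B+\kappa+\|\zeta_n\|.
\]

\begin{lemma}[Pathwise error]\label{lem:path}
For every $n$ and every $z\in\Theta$, we have $\|\nabla J(z)-h_n\|\le e_n+\psi\|z-\theta_n\|$.
\end{lemma}

\begin{proof}
Since $J_i$ is $G$-Lipschitz, each summand in \eqref{eq:zo} has norm at most $dG\le d\phi$. By \eqref{eq:stokes}, $m_i(\theta)$ is therefore an average of $\nabla J_i$ over points within $r+d\phi\ei$ of $\theta$. Hence
\begin{equation}\label{eq:mean}
\|m_i(\theta)-\nabla J_i(\theta)\|\le\psi(r+d\phi\ei).
\end{equation}
The chain rule and dominated convergence give $\nabla J(z)=\E_j[(I+\ei\nabla^2J_j(z))\nabla J_j(z+\ei\nabla J_j(z))]$. Deleting the Hessian term changes this by at most $\ei\psi\phi$, and so does deleting the shift in the argument. Thus
\begin{equation}\label{eq:meta}
\|\nabla J(z)-\nabla\bar J(z)\|\le2\psi\phi\ei.
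\end{equation}
The right sides of \eqref{eq:mean} and \eqref{eq:meta} add up to $\kappa$, the weights $w_i\ge0$ add up to $1$, and $\nabla\bar J$ is $\psi$-Lipschitz. The claim is now the triangle inequality along the sequence
\[
\nabla J(z),\quad \nabla\bar J(z),\quad \nabla\bar J(\theta_n),\quad \sum_iw_i\nabla J_i(\theta_n),\quad \sum_iw_im_i(\theta_n),\quad h_n.\qedhere
\]
\end{proof}

\begin{lemma}[Average noise]\label{lem:noise}
With probability at least $1-\delta$, we have $\frac1N\sum_{n<N}\|\zeta_n\|^2\le\epsilon^2$.
\end{lemma}

\begin{proof}
Put $s^2:=\epsilon^2/\log(3/\delta)$, so that $s^2\ge16d^2G^2/n_s$. Condition on everything drawn before the outer directions of iteration $n$. Then $\zeta_n$ is an average of $n_s$ independent centered vectors of norm at most $2dG$. By \eqref{eq:hoeffding}, $\mathbb P(\|\zeta_n\|\ge t)\le2e^{-2t^2/s^2}$, and so
\[
\E\,e^{\|\zeta_n\|^2/s^2}\le1+\int_1^\infty2y^{-2}\,dy=3.
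\]
Markov's inequality and the convexity of the exponential give
\[
\mathbb P\Bigl(\frac1N\sum_{n<N}\|\zeta_n\|^2>\epsilon^2\Bigr)\le e^{-\epsilon^2/s^2}\cdot\frac1N\sum_{n<N}\E\,e^{\|\zeta_n\|^2/s^2}\le\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Ergodic Convergence Rate)}\label{app:proof}

\noindent\textbf{Part (a):} By the mean value theorem, $J(\theta_{n+1})-J(\theta_n)=\eo\langle\nabla J(z),h_n\rangle$ for some $z$ on the segment from $\theta_n$ to $\theta_{n+1}$. Since $\psi\|z-\theta_n\|\le\psi\eo\|h_n\|\le\frac12\|h_n\|$, Lemma~\ref{lem:path} yields
\[
\frac{J(\theta_{n+1})-J(\theta_n)}{\eo}\ge\tfrac12\|h_n\|^2-e_n\|h_n\|\ge\tfrac14\|h_n\|^2-e_n^2.
\]
Combining this with the same lemma at $z=\theta_n$, we get
\[
\|\nabla J(\theta_n)\|^2\le2\|h_n\|^2+2e_n^2\le\frac8{\eo}\bigl(J(\theta_{n+1})-J(\theta_n)\bigr)+10e_n^2.
\]
Average over $n<N$. The differences telescope to $J(\theta_N)-J(\theta_0)\le\Delta_0$. On the event of Lemma~\ref{lem:noise}, the triangle inequality in $\R^N$ gives $\frac1N\sum_ne_n^2\le(B+\kappa+\epsilon)^2$. This proves \eqref{eq:main}.

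\medskip
\noindent\textbf{Part (b):} Let $i,j\in\cM$ and $\theta\in\Theta$. Nonnegativity of $\cF_\theta(\{i\})$ gives $\E\|g_i(\theta)-g_j(\theta)\|\le C$. By \eqref{eq:mean}, $\E g_i(\theta)$ and $\E g_j(\theta)$ lie within $\kappa$ of $\nabla J_i(\theta)$ and $\nabla J_j(\theta)$. Hence
\begin{equation}\label{eq:xi}
\xi_{i,j}\le C+2\kappa\qquad\text{for all }i,j\in\cM.
\end{equation}
It follows that $\E_{j\sim\cP}\,\xi_{i,j}\le C+2\kappa$ for every $i\in\cM$. This is immediate for a fixed pool. For a sampled pool it holds almost surely by Fubini's theorem, because \eqref{eq:xi} holds almost surely for a pair of independent draws from $\cP$. Therefore $B\le\sum_iw_i\,\E_{j\sim\cP}\,\xi_{i,j}\le C+2\kappa$. \qed

\begin{remark}[Nonnegativity for the realized pool only]\label{rem:pool}
Suppose that a sampled pool is not known to satisfy Assumption~\ref{as:C} almost surely. The standard PAC argument for a consistent hypothesis still gives a bound. Put $\tau:=C+2\kappa$ and $p:=\mathbb P_{j\sim\cP}(\xi_{1,j}>\tau)$, a function of the first task $T_1$. Given $T_1$, \eqref{eq:xi} has probability at most $(1-p)^{M-1}$. So, outside an event of probability at most $\delta$, a pool with $\cF_\theta\ge0$ for all $\theta$ has $p\le\log(1/\delta)/(M-1)$, and then
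\[
B\le\max_{i\in\cM}\xi_{i,1}+\E_{j\sim\cP}\,\xi_{1,j}\le2\tau+\frac{2\phi\log(1/\delta)}{M-1}.
\]
For fixed $\delta$, this is again $\cO(\epsilon)$ in the regime $M\ge1/\epsilon$ of Corollary~\ref{cor:samples}.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:samples} (Sample Complexity)}\label{app:cor}

Theorem~\ref{thm:main} bounds the average squared meta-gradient by $16\psi\Delta_0\epsilon+\cO(\epsilon^2)$. One evaluation of $g_i$ takes $4n_s$ reward queries. Algorithm~\ref{alg} thus makes $4n_s(M+LN)$ queries, while $N$ iterations on the whole pool make $4n_sMN$. The ratio is $1/N+L/M\le(L+1)\epsilon$. \qed

\end{document}
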